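# How Much Secret Randomness Does Derivative-free Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized zero-order methods minimize a strongly convex, $\beta$-smooth function of $d$ variables at the rate $(d^2/T)^{(\beta-1)/\beta}$, even if the measurement errors are chosen by an adversary. This requires the randomization to be hidden from the adversary. We ask how much of it must be hidden, and we determine the minimax risk of methods that have $B$ secret bits. If the adversary sees the past queries, the budget $T$ is replaced by $\min(T,B)$. If the noise sequence is fixed in advance, the risk is of the order $2^{-B}+(d^2/T)^{(\beta-1)/\beta}$ whenever $T\ge d^{2+\gamma}$ for a fixed $\gamma>0$. In this second case, a constant number of secret bits gives the optimal rate, up to a factor $T^{o(1)}$, with probability $0.99$. The key step is a comparison of two function values whose accuracy no pseudo-random design can reach.

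## 1 Introduction

We consider the minimization of an unknown strongly convex function $f:\mathbb R^d\to\mathbb R$ from $T$ sequential measurements $y_t=f(z_t)+\xi_t$. For functions of Hölder smoothness $\beta\ge2$, the randomized kernel methods of [18, 4] were analyzed in [3, 16, 2]. The best resulting bound is $(d^2/T)^{(\beta-1)/\beta}$. It was recently shown to be optimal under Gaussian noise [20, 13].

A distinctive feature of the work of Akhavan, Pontil and Tsybakov [3] is its noise model. The errors can be biased, dependent or deterministic. They only need a bounded second moment and independence from the current random perturbation. Randomization is essential here: an adversary who can predict the queries can cancel the signal in each of them. The methods of [3, 2] therefore draw fresh hidden random variables at every step.

We treat this secrecy as a resource. The learner has a secret key of $B$ uniform bits. Any other randomness that it uses is shown to the adversary in advance. We ask two questions.

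- (a) What is the minimax optimization error as a function of $d$, $T$ and $B$?
- (b) Must the key grow with $T$ for the error to be small with high probability?

Our upper bounds use Algorithm 1, which reduces optimization to *comparisons*, that is, to estimating the difference between the values of $f$ at two points. The key is used only inside the comparisons. The parameters are specified in Section 2.

> **Algorithm 1** Projected gradient method based on comparisons
>
> **Requires** Unit vectors $u_1,\dots,u_{2d}$, weights $K_1,\dots,K_\ell$, and parameters $\rho_j,h_j,n_j$.
>
> **Initialization** $x_0=0$.
>
> **For** $j=0,\dots,J-1$, with $a_j=c_0\alpha\rho_j/(4\sqrt d)$ and $\delta_j=a_jh_j/\sum_p|K_p|$:
>
> 1. For each $i\le2d$ and $p\le\ell$, use $n_j$ queries to compute an estimate $\hat\mu_{ip}$ of $f(x_j+\frac p\ell h_ju_i)-f(x_j-\frac p\ell h_ju_i)$, with target accuracy $\delta_j$.
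> 2. Find $\hat g_j$ such that $\big|\langle\hat g_j,u_i\rangle-\frac1{2h_j}\sum_pK_p\hat\mu_{ip}\big|>a_j$ for fewer than $c_0d/2$ indices $i$. If there is none, set $\hat g_j=0$.
> 3. Let $x'=\mathrm{Proj}_\Theta(x_j-\hat g_j/\bar L)$. Set $x_{j+1}=x'$ if $\|x'-x_j\|\le2\rho_j$, and $x_{j+1}=x_j$ otherwise.
>
> **Return** $x_J$.

**Contributions.**

**i)** Against an adversary who sees the past queries, the minimax risk is of the order $\min\{1,(d^2/\min(T,B))^{(\beta-1)/\beta}\}$ for all $d,T,B$. Each useful query costs a constant number of secret bits.

**ii)** Against noise fixed in advance, the minimax risk is of the order $2^{-B}+(d^2/T)^{(\beta-1)/\beta}$ for $T\ge d^{2+\gamma}$. Thus, $\frac{\beta-1}{\beta}\log_2(T/d^2)+O(1)$ secret bits are necessary and sufficient for the optimal rate.

**iii)** In the same setting, the optimal rate is reached up to a factor $T^{o(1)}$ with probability $1-O(2^{-B})-o(1)$. The answer to question (b) is therefore negative.

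**iv)** We construct $N$ deterministic comparison procedures such that, for every bounded noise sequence, all but two have error $n^{-1/2+o(1)}$ after $n$ queries. In contrast, $N$ designs fixed in advance can be forced to have error of the order $N^{-1/2}$, however large $n$ is.

**Notation.** The Euclidean norm and the operator norm of a multilinear form are both written $\|\cdot\|$. The closed unit ball is $\Theta$. We assume $T\ge3$ and set
$$\psi_n=\min\big\{1,(d^2/n)^{\frac{\beta-1}{\beta}}\big\},\qquad \psi_0=1,\qquad \Gamma=\exp\big(C_0(\log\log T)^2\big),$$
where $C_0$ is a large absolute constant. Note that $\Gamma=T^{o(1)}$. Positive constants $c,C$, and those implied by $\asymp$, depend only on the parameters $\alpha,\beta,L,\bar L,\sigma$ introduced below.

**Organization.** Section 2 gives the model and the reduction to comparisons. Section 3 states the upper bounds on the risk. Section 4 treats the comparison problem, and Section 5 treats keys of constant length. Lower bounds are in Section 6, and related work is discussed in Section 7. Complete proofs are in the appendices.

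## 2 Preliminaries

Fix $\beta\ge2$ and let $\ell=\lceil\beta\rceil-1$. The class $\mathcal F$ consists of the $\alpha$-strongly convex functions on $\mathbb R^d$ that have an $\bar L$-Lipschitz gradient, have their minimizer $x^*$ in $\Theta$, and satisfy
$$\|D^\ell f(x)-D^\ell f(z)\|\le L\|x-z\|^{\beta-\ell},\qquad x,z\in\mathbb R^d.$$
This is the smoothness condition of [2, 20]. To exclude degenerate classes, we assume that $\alpha<\bar L$, and also that $\alpha<L$ if $\beta=2$.

A *strategy with $B$ secret bits* uses a key $k$, uniform on $\{0,1\}^B$, and an independent public random variable $\omega$ of its choice. The query $z_t\in\mathbb R^d$ is a measurable function of $(k,\omega,y_1,\dots,y_{t-1})$. The output $\hat x$ is a measurable function of $(k,\omega,y_1,\dots,y_T)$.

**Assumption 2.1.** The adversary knows $f$ and the strategy, and has a random variable $\eta$ independent of $(k,\omega)$. The noise satisfies $\mathbb E\xi_t^2\le\sigma^2$ for all $t$, where $\sigma>0$. It is called

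- (i) *adaptive* if $\xi_t$ is a function of $(\omega,\eta,z_1,y_1,\dots,z_{t-1},y_{t-1})$;
- (ii) *oblivious* if $\xi_t$ is a function of $(\omega,\eta)$.

Case (i) is the form that the assumption of [3] takes when queries are made one at a time. Case (ii) covers a bounded sequence chosen beforehand with full knowledge of the algorithm, a protocol described in [2]. The corresponding minimax risks are
$$\mathcal R^{\rm ad}(T,B),\ \ \mathcal R^{\rm ob}(T,B)\ =\ \inf_{\text{strategy}}\ \sup_{f\in\mathcal F}\ \sup_{\text{noise}}\ \mathbb E[f(\hat x)-f(x^*)].$$

We now specify Algorithm 1. The weights are the solution of the Vandermonde system
$$\sum_{p=1}^\ell K_p(p/\ell)^i=\mathbf 1\{i=1\},\qquad i=1,\dots,\ell.$$

Kashin's theorem [9] (see also [5, Lecture 4]) gives an absolute constant $c_K\in(0,1]$ and vectors $v_1,\dots,v_{2d}$, forming two orthonormal bases, such that $\sum_i|\langle w,v_i\rangle|\ge c_K\sqrt d\,\|w\|$ for all $w$. We set $u_i=Uv_i$, where the public variable $U$ is uniform on $SO(d)$.

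The terms of this sum that are smaller than $c_K\|w\|/(4\sqrt d)$ contribute at most $c_K\sqrt d\|w\|/2$. Applying the Cauchy–Schwarz inequality to the other terms gives, with $c_0=c_K^2/8$,
$$\#\big\{i:\ |\langle w,u_i\rangle|\ge c_0\|w\|/\sqrt d\big\}\ge c_0d\qquad\text{for all }w\in\mathbb R^d.\tag{1}$$

The bias of the finite difference in direction $u$ is
$$R_h(x,u)=\frac1{2h}\sum_pK_p\Big[f\big(x+\tfrac p\ell hu\big)-f\big(x-\tfrac p\ell hu\big)\Big]-\langle\nabla f(x),u\rangle .$$
The adversary knows $U$ and influences the iterates, so we need a bound that is uniform in $x$.

**Lemma 2.2.** *Let $f\in\mathcal F$ and $h,\rho>0$. Then $|R_h(x,u)|\le Ch^{\beta-1}$ for all $x$ and all $\|u\|\le1$. Moreover, if $t\ge\max(2,\rho/h)$, then with probability at least $1-2t^{-6}$,*
$$\sup_{\|x-x^*\|\le\rho}\ \sum_{i=1}^{2d}R_h(x,u_i)^2\le Ch^{2\beta-2}\log t .$$

We say that a comparison *fails* if its error exceeds its target accuracy. Put $c_1=c_0^3\alpha^2/256$.

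**Lemma 2.3.** *If $\sum_iR_{h_j}(x_j,u_i)^2<c_1\rho_j^2$ and fewer than $c_0d/4$ comparisons fail at iteration $j$, then $\|\hat g_j-\nabla f(x_j)\|\le\alpha\rho_j/2$.*

Let $\vartheta=1-\alpha/(2\bar L)$ and $\kappa=1/(2\beta-2)$. We choose
$$\rho_j=\vartheta^j,\qquad h_j=\Big(\frac{\sqrt{\rho_j\rho_J}}{A}\Big)^{\frac1{\beta-1}},\qquad n_j=\Big\lfloor\frac{(1-\vartheta^\kappa)T}{2d\ell}\Big(\frac{\rho_J}{\rho_j}\Big)^{\kappa}\Big\rfloor,\tag{2}$$
where $J$ is the first index with $\rho_J^2\le\psi_T$, and $A\ge2$ is a large constant. The algorithm makes at most $T$ queries. The time slots of each comparison are fixed in advance.

**Lemma 2.4.** *Let $T\ge C_1d^2$ for a large constant $C_1$. The parameters (2) satisfy*
$$\frac{\rho_j^2}{n_j\delta_j^2}\le C\psi_T\Big(\frac{\rho_J}{\rho_j}\Big)^\kappa,\qquad n_j\ge c\sqrt T,\qquad cT^{\frac1{2\beta}}\le\delta_j^{-2}\le CT.\tag{3}$$
*If each comparison at iteration $j$ fails with probability at most $p_j$, then*
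$$\mathbb E[f(x_J)-f(x^*)]\le C\psi_T+C\sum_{j<J}\rho_j^2p_j.\tag{4}$$

No independence between failures is needed in (4). This allows the same key to be used in all comparisons.

## 3 Upper bounds

**Theorem 3.1** (Upper Bound, Adaptive Noise). *For all $d$, $T$ and $B$,*
$$\mathcal R^{\rm ad}(T,B)\le C\psi_{\min(T,B)}.$$

*Proof sketch.* A fresh bit decides which of the two compared points is queried. The error of a comparison is then an average of martingale differences, and Lemma 2.4 applies.

For oblivious noise, the dependence on $B$ becomes exponential.

**Theorem 3.2** (Upper Bound, Oblivious Noise). *For each $\gamma>0$ there is a constant $C_\gamma$, not depending on $d,T,B$, such that*
$$\mathcal R^{\rm ob}(T,B)\le C_\gamma\big(2^{-B}+\psi_T\big)\qquad\text{if }T\ge d^{2+\gamma}.$$
*For all $d$ and $T$, we have $\mathcal R^{\rm ob}(T,B)\le C(\Gamma2^{-B}+\psi_T)$.*

*Proof sketch.* Theorem 4.1 below gives two comparison procedures. One loses a factor $\Gamma$ in the number of queries. We use it in the early iterations, where queries are plentiful for the required accuracy. The other loses a factor $\Gamma$ in the number of failing keys. We use it in the late iterations, where a failure costs little.

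**Remark 3.3.** Public randomness matters only for the power of $d$. Take $U$ to be the identity, divide the bandwidths by $d^{\kappa}$, and use the first bound of Lemma 2.2 instead of the second. The proofs then hold with $d^2$ replaced by $d^{2+1/(\beta-1)}$ in $\psi_T$ and in the conditions on $T$. Hence, in fixed dimension, our rates are also the minimax rates when $B$ counts *all* the random bits of the strategy.

## 4 Comparing two points with a short key

A comparison of $z^0$ and $z^1$ chooses $s_t\in\{0,1\}$ sequentially and observes
$$y_t=\nu+\mu s_t+\xi_t,\qquad \nu=f(z^0),\quad \mu=f(z^1)-f(z^0).\tag{5}$$
All our queries have norm at most 2, so $|\mu|\le G:=6\bar L$.

The natural way to save bits is to expand the key into a pseudo-random sequence $(s_t)$. This has a strict limit.

**Remark 4.1.** Suppose that each of the $N=2^B$ keys determines a sequence $s^k$ in advance. Let $\xi=\sigma N^{-1/2}\sum_kZ_ks^k$, with independent standard normal variables $Z_k$. This noise is oblivious and $\mathbb E\xi_t^2\le\sigma^2$. For $\nu=0$, the data of key $k$ are a function of $\mu+\sigma Z_k/\sqrt N$ and $(Z_j)_{j\ne k}$. So no estimator does better than one based on a single Gaussian observation of variance $\sigma^2/N$, whatever the number of queries.

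The limit disappears if $s_t$ depends on the observations.

**Theorem 4.1.** *Let $\Gamma\le n\le T$, $2^B\le T$ and $\delta\ge G/T$. There are two procedures for problem (5), each making at most $n$ queries, with the following property. For every $\xi\in\mathbb R^n$ there is a set of keys $\mathcal K(\xi)$ such that*
$$|\hat\mu-\mu|\le\delta\qquad\text{for all }k\notin\mathcal K(\xi),\ \nu\in\mathbb R,\ |\mu|\le G.$$
*If $\xi$ is random with $\mathbb E\xi_t^2\le\sigma^2$, the two procedures satisfy, respectively,*

$$\text{(i)}\quad \frac{\mathbb E|\mathcal K(\xi)|}{2^B}\le\frac{\Gamma}{2^B}+C\,\frac{\delta^{-2}+\log T}{n},\qquad\qquad \text{(ii)}\quad \frac{\mathbb E|\mathcal K(\xi)|}{2^B}\le\frac2{2^B}+\frac{\Gamma\sigma^2}{n\delta^2}.$$

*For procedure (ii), $|\mathcal K(\xi)|\le2$ whenever $\max_t|\xi_t|\le\sigma$ and $n\ge\Gamma\sigma^2/\delta^2$.*

The set $\mathcal K(\xi)$ does not depend on $(\nu,\mu)$. The theorem therefore applies when the compared points themselves depend on the key.

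*Proof sketch.* A short first phase gives each key a partial *view* of the noise. In the second phase, the key plays rows of a Hadamard matrix that encode this view. To mislead a key, the adversary must put energy on its rows.

Call two noise vectors $k$-adjacent if key $k$ can confuse them under two distant values of $\mu$. The first phase ensures that the edges of every short path in this graph, with no key used twice in a row, carry distinct views. Suppose that in some set of noise vectors, every element can be confused with another through three keys. Then the set supports a bin-branching tree of walks with all views distinct, and at one of its elements too many rows must carry energy.

Thus there is no such set. The noise vectors can then be ordered so that each has later neighbors through at most two keys. The estimator chooses the explanation of the data that comes last in this order.

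## 5 Keys of constant length

The term $2^{-B}$ in Theorem 3.2 comes from a rare large error. The typical error is small even if $B$ does not grow with $T$.

**Theorem 5.1.** *For all $d,T,B$ there is a strategy with $B$ secret bits such that, for every $f\in\mathcal F$ and every oblivious noise,*
$$\mathbb P\big(f(\hat x)-f(x^*)>C\,\Gamma^3\psi_T\big)\le C\big(2^{-B}+\Gamma^{-1}\big).$$

*Proof sketch.* A union bound over the iterations would cost a factor $\log T$. We replace Line 3 of Algorithm 1 by a trust-region rule that recovers from a small constant fraction of failed iterations.

**Remark 5.2.** Combine this proof with Remark 3.3 and the last statement of Theorem 4.1. For every $N=2^B\le T$, we obtain $N$ *deterministic* algorithms with the following property. For each $f\in\mathcal F$ and each sequence with $|\xi_t|\le\sigma$, all but $C$ of them have error at most $C\Gamma^3d^{2-1/\beta}T^{-(\beta-1)/\beta}$. Yet, by Theorem 6.1, any single one of them can be forced to have an error of constant order.

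## 6 Lower bound

**Theorem 6.1.** *For all $d$, $T$ and $B$,*
$$\mathcal R^{\rm ad}(T,B)\ge c\,\psi_{\min(T,B)},\qquad \mathcal R^{\rm ob}(T,B)\ge c\big(2^{-B}+\psi_T\big).$$
*Moreover, for every strategy there are $f\in\mathcal F$ and an oblivious noise with $|\xi_t|\le\sigma$ such that $\mathbb P(f(\hat x)-f(x^*)\ge c)\ge2^{-B-1}$.*

The term $\psi_T$ is due to [20, 13], and we use the family of functions from [20]. The dependence on $B$ is new. Our adaptive adversary predicts the next query by a vote among the keys consistent with the past, and cancels the signal at the predicted point. The prediction is wrong at most $B$ times.

Together with Theorems 3.1 and 3.2, this gives
$$\mathcal R^{\rm ad}(T,B)\asymp\psi_{\min(T,B)},\qquad\qquad \mathcal R^{\rm ob}(T,B)\asymp 2^{-B}+\psi_T\quad(T\ge d^{2+\gamma}),$$
where the constants in the second relation also depend on $\gamma$.

## 7 Discussion and related work

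The use of random perturbations against nearly arbitrary noise in stochastic approximation goes back to Granichin; see [7]. The bounds of [3, 16, 2] make the dependence on the dimension explicit. Together with [20, 13], they settle the case of unlimited secret randomness, which is the case $B\ge T$ of our results. The papers [17, 13] study the admissible level of errors that may depend on the current query. To our knowledge, the amount of randomness that must be hidden has not been studied for this problem.

The closest results that we know belong to other fields. In repeated games, a bound on the entropy of a player limits the number of rounds in which that player is unpredictable [15]. Our adaptive lower bound has the same origin and uses the halving algorithm [12]. In adversarial coding, logarithmically many shared secret bits can replace unlimited shared randomness [1, 11]. Theorem 4.1 uses a different mechanism, which needs only a constant number of bits.

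Several tools in our proofs are borrowed:

- Estimation by ordering a graph of indistinguishable instances comes from the one-inclusion graph method [8].
- The first phase uses superimposed codes [10]. Its analysis follows the familiar doubling of girth under iterated homology covers of a graph.
- The rule in Theorem 5.1 is in the spirit of trust-region methods with random models [6]. Its final selection is the majority rule of [14].

Our results concern information only, since the order in Theorem 4.1 is found by exhaustive search. An efficient version would be of interest. We have not determined whether the factors $\Gamma$ are needed in Theorem 5.1, or in Theorem 3.2 when $T=d^{2+o(1)}$. An adversary who sees the queries with a delay would interpolate between our two models, and that case also remains open.

# Supplementary material

Appendix A proves the lemmas of Section 2, and Appendix B proves the theorems. Ties are always broken by a fixed measurable rule.

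## A Auxiliary results

**Proof of Lemma 2.2.** Put $r_p=p/\ell$ and define
$$\mathcal L\varphi=\tfrac12\sum_pK_pr_p\big[\varphi(r_p)+\varphi(-r_p)\big]-\varphi(0).$$
This functional vanishes on polynomials of degree at most $\ell-1$. By Taylor's formula,
$$\|\mathcal L\varphi\|\le C\sup_{|r|\le1}\|\varphi^{(\ell-1)}(r)-\varphi^{(\ell-1)}(0)\|.$$
We have $\nabla_uR_h(x,u)=\mathcal L\varphi_x$, where $\varphi_x(r)=\nabla f(x+hru)$. Applying the last inequality to $\varphi_x$ and to $\varphi_x-\varphi_{x'}$ gives, for $\|u\|\le1$,
$$\begin{aligned}\|\nabla_uR_h(x,u)\|&\le Ch^{\beta-1},\\ \|\nabla_uR_h(x,u)-\nabla_uR_h(x',u)\|&\le Ch^{\beta-1}\min\big(1,\|x-x'\|/h\big)^{\beta-\ell}.\end{aligned}\tag{6}$$
Since $R_h(x,0)=0$, the first claim follows. It implies the second claim when $d=1$.

Let $d\ge2$. For $\|x-x^*\|\le\rho$ and $w$ in the unit ball of $\mathbb R^{2d}$, set
$$X_{x,w}=\sum_iw_iR_h(x,Uv_i).$$
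This process is centered, because $R_h(x,\cdot)$ is odd. We have $\sum_i\|(U-U')v_i\|^2=2\|U-U'\|_F^2$. By (6), the increment $X_{x,w}-X_{x',w'}$ is therefore a Lipschitz function of $U$ in the Frobenius norm, with constant $Ch^{\beta-1}\mathsf d$, where
$$\mathsf d=\|w-w'\|+\min\big(1,\|x-x'\|/h\big)^{\beta-\ell}.$$

A centered 1-Lipschitz function on $SO(d)$ has sub-Gaussian norm at most $C/\sqrt d$ [19, Theorem 5.2.7]. Dudley's tail inequality [19, Theorem 8.1.6] and the identity $X_{x,0}=0$ then give, with probability at least $1-2e^{-y^2}$,
$$\sup_{x,w}X_{x,w}\le\frac{Ch^{\beta-1}}{\sqrt d}\Big(\int_0^3\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+3y\Big).$$
Here $\mathcal N(\epsilon)$ is the covering number for $\mathsf d$, and the diameter is at most 3. Since $\rho/h\le t$, a volume bound gives $\log\mathcal N(\epsilon)\le Cd\log(3t/\epsilon)$. Take $y^2=6\log t$, and note that $\sup_wX_{x,w}=(\sum_iR_h(x,u_i)^2)^{1/2}$. ∎

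**Proof of Lemma 2.3.** We omit the index $j$. Fewer than $4c_1\rho^2/a^2=c_0d/4$ indices $i$ satisfy $|R_h(x,u_i)|>a/2$. Fewer than $c_0d/4$ indices involve a failed comparison. For every other index,
$$\Big|\langle\nabla f(x),u_i\rangle-\frac1{2h}\sum_pK_p\hat\mu_{ip}\Big|\le a.$$
So $\nabla f(x)$ satisfies the condition in Line 2, and hence so does $\hat g$. It follows that $|\langle\hat g-\nabla f(x),u_i\rangle|>2a$ for fewer than $c_0d$ indices. By (1),
$$\|\hat g-\nabla f(x)\|\le2a\sqrt d/c_0=\alpha\rho/2.\qquad∎$$

**Proof of Lemma 2.4.** We have $\rho_J^2\asymp\psi_T$ and
$$\delta_j^2\asymp\frac{\rho_j^2}{d}\,\rho_J^{2/(\beta-1)}\Big(\frac{\rho_j}{\rho_J}\Big)^{2\kappa}.$$
The expression rounded in the definition of $n_j$ is at least
$$c(T/d)\psi_T^{\kappa/2}=cd(T/d^2)^{1-1/(4\beta)}\ge c\sqrt T.$$
Together with $d^2/T=\psi_T^{\beta/(\beta-1)}$, these relations give the first two bounds in (3). Since $\rho_J\le\rho_j\le1$, they also give $cd(T/d^2)^{1/(2\beta)}\le\delta_j^{-2}\le CT/d$, which implies the last one.

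The map $x\mapsto x-\nabla f(x)/\bar L$ is $(1-\alpha/\bar L)$-Lipschitz and fixes $x^*$. Hence, if $\|\hat g-\nabla f(x)\|\le\alpha\rho/2$, then
$$\|\mathrm{Proj}_\Theta(x-\hat g/\bar L)-x^*\|\le\vartheta\max(\|x-x^*\|,\rho).\tag{7}$$

Call iteration $j$ *good* if fewer than $c_0d/4$ of its comparisons fail and
$$\sup_{\|x-x^*\|\le\rho_j}\sum_iR_{h_j}(x,u_i)^2<c_1\rho_j^2.$$
Apply Lemma 2.2 with $t=\rho_j/h_j^{\beta-1}=A\sqrt{\rho_j/\rho_J}$. This is allowed because $h_j\le1$. The resulting bound $C\rho_j^2t^{-2}\log t$ is smaller than $c_1\rho_j^2$ if $A$ is large enough. Using Markov's inequality for the number of failures, we get
$$\mathbb P(j\text{ is not good})\le2(\rho_J/\rho_j)^3+8\ell p_j/c_0.$$

Suppose that iteration $j$ is good and $\|x_j-x^*\|\le\rho_j$. By Lemma 2.3 and (7), the step is accepted and $\|x_{j+1}-x^*\|\le\rho_{j+1}$. Thus $\|x_J-x^*\|\le\rho_J$ if all iterations are good. If $j$ is the first iteration that is not good, Line 3 gives
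$$\|x_J-x^*\|\le\rho_j+2\sum_{i\ge j}\rho_i\le C\rho_j.$$
Now (4) follows from $f(x)-f(x^*)\le\bar L\|x-x^*\|^2/2$ and $\sum_{j<J}\rho_J^3/\rho_j\le C\rho_J^2$. ∎

## B Proofs

### Proof of Theorem 4.1

Set $N=2^B$ and
$$\tau=5(\lceil\log_2T\rceil+3),\qquad r=\lceil\log_2(2\tau)\rceil,\qquad m_i=\tau(28\tau^3)^i,\qquad m=m_r.$$
Since $\log m=O((\log\tau)^2)$, we can fix $C_0$ so that $\Gamma\ge10^4\tau^2m$ for all $T\ge3$.

The procedure first makes one query with $s_0=0$ and subtracts the response from all later ones. We may therefore write the data as $y_t=\mu s_t+\xi_t'$, where $\xi'_t=\xi_t-\xi_0$.

**Step 1: the first phase.** This phase has $r$ rounds. Round $i$ occupies a set $I_i$ of $27\tau^2m_{i-1}$ time slots, so the phase has length at most $m$. The *word* of the noise is $W=(W_t)_{t\in I_1\cup\dots\cup I_r}$, where
$$W_t=\lfloor\xi'_t/\delta\rfloor\bmod(2T+2).$$

We define the *views* $V_i=V_i(k,W)$ recursively, starting from $V_0=k$. In round $i$, the procedure plays $s_t=1$ exactly on a set $A_i(V_{i-1})\subseteq I_i$. In the other slots of $I_i$ it observes $\xi_t'$ itself, and it sets
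$$V_i=\big(V_{i-1},\ (W_t)_{t\in I_i\setminus A_i(V_{i-1})}\big).$$
The views do not depend on $(\nu,\mu)$. Since $m_{i-1}+\tau|I_i|\le m_i$, there are at most $2^{m_i}$ possible views $V_i$, and at most $2^m$ words.

We choose the sets so that no $A_i(V)$ is covered by the sets of at most $2\tau$ other views. To see that this is possible, include each slot in each set independently with probability $1/(2\tau+1)$. A given slot belongs to one given set, and to none of $2\tau$ given others, with probability at least $1/(9\tau)$. By a union bound, the requirement fails with probability at most $2^{3\tau m_{i-1}}e^{-3\tau m_{i-1}}<1$.

**Step 2: short paths have distinct views.** A *$k$-move* replaces a word $W$ by a word $W'$ that differs from $W$ exactly in the slots where key $k$ plays 1 under $W$. By induction on $i$, we have $V_i(k,W')=V_i(k,W)$. So the reverse of a $k$-move is a $k$-move, and each move has well-defined views.

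Consider words $W^0,\dots,W^p$ with $p\le2\tau$. Suppose that $W^{a-1}\to W^a$ is a $k_a$-move for each $a$, and that consecutive keys are different. We claim:
$$\text{if two moves }a<a'\text{ have the same view }V_i,\text{ then }a'-a>2^i.\tag{8}$$

For $i=0$ this holds because consecutive keys differ. Let $i\ge1$, and suppose that moves $a<a'$ have the same $V_i$ and that $a'-a\le2^i$. They have the same key, so $a'-a\ge2$.

The index $e=\lfloor(a+a')/2\rfloor$ lies strictly between $a$ and $a'$, and within distance $2^{i-1}$ of every index in $[a,a']$. By induction, the view $V_{i-1}$ of move $e$ differs from those of all other moves in $[a,a']$. By the choice of the sets $A_i$, some slot $t\in I_i$ is changed by move $e$ and by no other move in $[a,a']$. Hence $W_t^a\ne W_t^{a'}$.

Moves $a$ and $a'$ do not change slot $t$, so its letter is recorded in their views $V_i$. These views are therefore different, which is a contradiction. This proves (8). Since $2^r\ge2\tau$, *the $p$ moves have pairwise distinct final views $V_r$.*

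**Step 3: the second phase.** Let $b=1$ for procedure (i), and $b=20\tau m$ for procedure (ii). Let $M$ be the largest power of two not exceeding $n/(4b)$. Then $M>n/(8b)$ and $M\ge50\tau$. The second phase has $b$ blocks of $2M$ slots each. The total number of queries is at most $1+m+2bM\le n$.

Fix rows $H_1,\dots,H_M$ of a Hadamard matrix of order $2M$ that are orthogonal to the constant vector. A *channel* is a pair consisting of a block and one of these rows. Step 4 assigns to every final view $V$ a set $\mathcal C(V)$ that contains one channel from each block. In each block, the procedure plays $s=(\mathbf 1+H_j)/2$, where $H_j$ is the row prescribed by $\mathcal C(V_r)$.

The *coefficient* of a vector on a channel is $1/M$ times its inner product with that row over that block. The coefficients of $s$ equal 1 on $\mathcal C(V_r)$ and 0 elsewhere.

Let $\Lambda$ be the set of channels on which the coefficient of $\xi'$ exceeds $\delta/2$ in absolute value. The vectors $\xi'$ and $\xi$ have the same coefficients. By Bessel's inequality,
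$$|\Lambda|\le\frac{8}{M\delta^2}\sum_{t\text{ in phase 2}}\xi_t^2,\qquad\text{and so}\qquad\mathbb E|\Lambda|\le\frac{16b\sigma^2}{\delta^2}.\tag{9}$$

We call $(W,\Lambda)$ the *type* of $\xi'$. Two types $(W,\Lambda)$ and $(W',\Lambda')$ are *$k$-adjacent* if $W\to W'$ is a $k$-move whose final view $V$ satisfies
$$\Lambda\setminus\mathcal C(V)=\Lambda'\setminus\mathcal C(V),\qquad \mathcal C(V)\subseteq\Lambda\cup\Lambda'.\tag{10}$$

Suppose that key $k$ has played $s$. Let $\mu'\in[-G,G]$ satisfy $|\mu'-\mu|>\delta$. Then *the type of the residual $y-\mu's=\xi'+(\mu-\mu')s$ is $k$-adjacent to the type of $\xi'$.*

Indeed, in the first phase the integer parts change exactly where $s_t=1$. They change by a nonzero amount of size at most $2G/\delta+1<2T+2$, so the letters change as well. In the second phase, only the coefficients on $\mathcal C(V)$ change. Each of them changes by more than $\delta$, so it exceeds $\delta/2$ in absolute value before or after the change.

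**Step 4: the choice of $\mathcal C$.** We define admissible sizes $\lambda$ of a set of channels, and integers $q(\lambda)$.

- For procedure (i), every $\lambda$ is admissible, and $q(\lambda)=\lceil60N(\lambda+\tau)/M\rceil+3\tau m+1$.
- For procedure (ii), $\lambda$ is admissible if $\lambda\le bM/50$, and $q(\lambda)=1$.

Fix a set $\Lambda$ of admissible size $\lambda$, and write $q=q(\lambda)$. Given a list $E$ of at most $\tau$ final views, we say that a view $V$ is *blocked* if
$$\Big|\mathcal C(V)\cap\Big(\Lambda\cup\bigcup_{V'\in E}\mathcal C(V')\Big)\Big|\ge b/4 .$$
A *configuration* consists of such a list, a word $W$, and a set of $q$ keys. Its *tested views* are the views $V_r(k,W)$ of these keys. We claim that $\mathcal C$ can be chosen with the following property.

> **(P)** For no set $\Lambda$ of admissible size are there $T$ configurations such that the $Tq$ tested views are distinct, none of them appears in any of the lists, and each is blocked given the list of its own configuration.

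Choose all rows of all the sets $\mathcal C(V)$ independently and uniformly. Fix $\Lambda$ and $T$ configurations that meet the first two conditions in (P). Condition on $\mathcal C(V')$ for all listed views $V'$.

The tested views are then blocked independently. For each of them, the size of the intersection is a sum of independent Bernoulli variables with total mean at most $(\lambda+\tau b)/M$. So each is blocked with probability at most
$$\pi=\Big(\frac{4e(\lambda+\tau b)}{bM}\Big)^{\lceil b/4\rceil}.$$

The number of configurations is at most $(2^m+1)^\tau2^m\binom Nq\le2^{3\tau m}\binom Nq$. For both procedures,
$$2^{3\tau m}\binom Nq\pi^q\le\frac12.$$
For (i), this follows from $\binom Nq\pi^q\le(eN\pi/q)^q\le2^{-q}$, since $8e^2<60$. For (ii), it follows from $N\le2^m$ and $\pi\le(4e/25)^{5\tau m}\le2^{-5\tau m}$.

A union bound over $\Lambda$ and over the $T$ configurations shows that (P) fails with probability at most $2^{bM}2^{-T}<1$. We fix a choice of $\mathcal C$ that satisfies (P). It is deterministic and known to the adversary.

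**Step 5: every set of types has an element with few neighbors.** For procedure (i), put $D(\lambda)=10q(\lambda+\tau)$. For procedure (ii), put $D(\lambda)=2$ if $\lambda$ is admissible, and $D(\lambda)=N$ otherwise.

We claim that *every nonempty set $S$ of types contains a type $(W,\Lambda)$ that has a $k$-adjacent type in $S$ for at most $D(|\Lambda|)$ keys $k$.*

Suppose that this fails for some $S$. Then all sizes occurring in $S$ are admissible. Choose $(W,\Lambda)\in S$ with $\lambda=|\Lambda|$ maximal. Let $q=q(\lambda)$ and $Q=10(q-1)+2$.

Every type reached from $(W,\Lambda)$ in at most $\tau$ steps within $S$ has neighbors in $S$ through more than $Q$ keys. For (ii), this holds because $Q=2$. For (i), such a type $(W',\Lambda')$ has $|\Lambda'|\ge\lambda-\tau$, so $D(|\Lambda'|)\ge10q\ge Q$.

We can therefore build a $Q$-ary tree of depth $\tau$ with the following properties:

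- The nodes are labeled by types in $S$, and the root is labeled by $(W,\Lambda)$.
- Each edge is a $k$-adjacency for some key $k$.
- Edges that meet at a node have different keys.

Any two edges lie on a common path of length at most $2\tau$. By Step 2, all edges have distinct final views. Call an edge *blocked* if its view is blocked given $\Lambda$ and the list of the views of the edges above it.

We first bound the number of blocked edges on a path from below. By (10), the channel set at the upper end of an edge is contained in the union of $\Lambda$ and the sets $\mathcal C(V')$ of the edges above. Consider an unblocked edge with view $V$. The set at its upper end contains fewer than $b/4$ channels of $\mathcal C(V)$. By (10), the set at its lower end contains more than $3b/4$ of them.

Thus the size of the channel set grows by more than $b/2$ along an unblocked edge. Along a blocked edge, it decreases by at most $b$. Since $\lambda$ is maximal, *every path from the root to a leaf has at least $\tau/3$ blocked edges.*

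We now bound the same number from above, on average. By (P), each level has fewer than $T$ nodes with $q$ or more blocked child edges. At every other node, the fraction of blocked child edges is at most $(q-1)/Q\le1/10$. Level $i$ has at least $2^i$ nodes. So the expected number of blocked edges on a uniformly random path is at most
$$\frac\tau{10}+\sum_{i\ge0}\min(1,T2^{-i})\le\frac\tau{10}+\lceil\log_2T\rceil+2<\frac\tau{10}+\frac\tau5<\frac\tau3 .$$
This contradiction proves the claim.

**Step 6: the estimator.** Start from the finite set of all types. Repeatedly remove a type given by Step 5, and order the types by their time of removal. Each type $(W,\Lambda)$ then has a *later* $k$-adjacent type for at most $D(|\Lambda|)$ keys $k$. Let $\mathcal K(\xi)$ be this set of keys for the type of $\xi'$.

The estimator $\hat\mu$ is a value $\mu'\in[-G,G]$ for which the type of $y-\mu's$ is as late as possible. The true value $\mu$ is one of the candidates. If $|\hat\mu-\mu|>\delta$, then by Step 3 the selected type is $k$-adjacent to the true type. In particular it is different, and hence later. So $k\in\mathcal K(\xi)$.

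It remains to bound $|\mathcal K(\xi)|$. For procedure (i),
$$D(|\Lambda|)\le600N(|\Lambda|+2\tau)/M+\Gamma,$$
and the claim follows from (9) and $M>n/8$.

For procedure (ii), (9) and Markov's inequality give
$$\mathbb P\big(|\Lambda|>bM/50\big)\le\frac{800\sigma^2}{M\delta^2}\le\frac{\Gamma\sigma^2}{n\delta^2}.$$
Finally, if $|\xi_t|\le\sigma$ and $n\ge\Gamma\sigma^2/\delta^2$, the first bound in (9) gives $|\Lambda|\le bM/50$. Then $|\mathcal K(\xi)|\le2$. ∎

### Proof of Theorem 3.1

We make only $\min(T,B)$ queries, and denote this number again by $T$. If $T<C_1d^2$, we return 0, whose error is at most $\bar L/2\le C\psi_T$. Otherwise we run Algorithm 1 with the following comparison.

Query once with $s_0=0$. For $t=1,\dots,n-1$, query with $s_t=(1+\epsilon_t)/2$, where $\epsilon_t\in\{-1,1\}$ is an unused bit of the key. Let $\hat\mu$ be the average of the quantities
$$2\epsilon_t(y_t-y_0)=\mu+\epsilon_t(\mu+2\xi_t-2\xi_0).$$
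The variables $\mu,\xi_0,\xi_t$ are determined by $\omega$, $\eta$ and the bits used before $\epsilon_t$. So the error terms are martingale differences, with second moments at most $3(G^2+8\sigma^2)$.

Chebyshev's inequality gives $p_j\le C/(n_j\delta_j^2)$. By (3) and (4), the risk is at most
$$C\psi_T\Big(1+\sum_{j<J}(\rho_J/\rho_j)^\kappa\Big)\le C\psi_T.\qquad∎$$

### Proof of Theorem 3.2

As before, we may assume that $T\ge C_1d^2$. We may also assume that $2^B\le T$. Indeed, using only $\lfloor\log_2T\rfloor$ bits replaces $2^{-B}$ by at most $2/T$, and $\Gamma/T\le C\psi_T$.

By (3), if $C_1$ is large enough, then $\Gamma\le n_j\le T$, $\delta_j\ge G/T$ and $\log T\le C\delta_j^{-2}$. So Theorem 4.1 applies to every comparison. The noise is independent of the key, and the slots of each comparison are fixed. Hence the failure probability is at most $2^{-B}\mathbb E|\mathcal K(\xi)|$.

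By (3), procedures (i) and (ii) give, respectively,
$$\rho_j^2p_j\le\Gamma2^{-B}\rho_j^2+C\psi_T(\rho_J/\rho_j)^\kappa,\qquad \rho_j^2p_j\le2^{1-B}\rho_j^2+C\Gamma\psi_T(\rho_J/\rho_j)^\kappa .$$
Using procedure (i) at every iteration and applying (4) proves the second claim.

For the first claim, use procedure (ii) when $\rho_j^2>1/\Gamma$, and procedure (i) otherwise. Summing the geometric series gives
$$\sum_{j<J}\rho_j^2p_j\le C2^{-B}+C\psi_T+C\psi_T\,\Gamma\,(\Gamma\psi_T)^{\kappa/2}.$$
If $T\ge d^{2+\gamma}$, then $\psi_T$ is at most a fixed negative power of $T$. Since $\Gamma=T^{o(1)}$, the factor $\Gamma(\Gamma\psi_T)^{\kappa/2}$ is bounded by a constant $C_\gamma$. ∎

### Proof of Theorem 5.1

By adjusting the constants, we may assume that $T$ is large and that $2^B\le T$. Put $\rho^2=\Gamma^3\psi_T$. If $\rho\ge1$, return 0. Otherwise $T\ge d^2$, and we set
$$h=\Big(\frac{\rho}{\log T}\Big)^{\frac1{\beta-1}},\qquad J=\Big\lceil\frac{4\log T}{\log(1/\vartheta)}\Big\rceil,\qquad n=\Big\lfloor\frac{T}{2d\ell J}\Big\rfloor .$$
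At each of $J$ iterations, compute $\hat g$ at the current point by Lines 1–2 of Algorithm 1, with parameters $(\rho,h,n)$ and procedure (ii).

We have $n\ge cT/(d\log T)\ge\Gamma$ and $\delta^2\ge c\Gamma^3d/(T\log^2T)$. Thus Theorem 4.1 applies, and each comparison fails with probability at most $p=2^{1-B}+C/\Gamma$.

Apply Lemma 2.2 with radius 2 and $t=T$. With probability at least $1-2T^{-6}$, the bias condition of Lemma 2.3 holds at every $x\in\Theta$. We work on this event.

Let $F$ be the number of iterations with at least $c_0d/4$ failed comparisons. Then $\mathbb EF\le CJp$. The other iterations are *accurate*, meaning that $\|\hat g-\nabla f(x)\|\le\alpha\rho/2$.

The state $(x,\Delta)$ starts at $(0,1)$ and is updated by
$$(x^+,\Delta^+)=\begin{cases}(x,\ 2\Delta)&\text{if }\|\hat g\|>3\bar L\Delta,\\ \big(\mathrm{Proj}_\Theta(x-\hat g/\bar L),\ \max(\vartheta\Delta,\rho)\big)&\text{otherwise.}\end{cases}$$
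Let $e=\max(\|x-x^*\|,\Delta)$ and $\Psi=\log\big(e^2/(\Delta\rho)\big)$. Since $e\ge\Delta\ge\rho$, we have $\Psi\ge\log(e/\rho)\ge0$. Initially, $\Psi\le\log T$.

At any iteration, $e^+\le4e$ and $\Delta^+\ge\Delta/2$. So $\Psi$ increases by at most $\log32$. At an accurate iteration, we have
$$\Psi^+\le\max\big(\Psi-\log(1/\vartheta),\,0\big).\tag{11}$$
To check (11), consider the two cases of the update.

- In the first case, $\|x-x^*\|>2\Delta$. So $e$ is unchanged, and $\Psi$ decreases by $\log2\ge\log(1/\vartheta)$.
- In the second case, (7) gives $e^+\le\max(\vartheta e,\rho)$, while $\Delta^+\ge\vartheta\Delta$. If $\vartheta e\ge\rho$, then $\Psi$ decreases by at least $\log(1/\vartheta)$. Otherwise $\Psi^+=0$.

By (11), the number of iterations that end with $\Psi>0$ is at most
$$F+\frac{\log T+F\log32}{\log(1/\vartheta)}\le\frac J4+CF .$$
By Markov's inequality, this is less than $J/2$ outside an event of probability at most $Cp$. In that case, more than half of the $J$ iterates are within $\rho$ of $x^*$.

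Return an iterate that is within $2\rho$ of more than half of the iterates, or 0 if there is none. In the case just described, such an iterate exists, and any such iterate is within $3\rho$ of $x^*$. Its error is at most $9\bar L\rho^2/2$. ∎

### Proof of Theorem 6.1

**The family of functions.** Fix $\bar\alpha\in(\alpha,\bar L)$, with $\bar\alpha<L$ if $\beta=2$. Let $\chi:\mathbb R\to[0,1]$ be a smooth function equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. For $h\in(0,1]$, define
$$\phi(x)=x\,\chi(\|x\|^2/h^2),\qquad f_\theta(x)=\frac{\bar\alpha}2\|x\|^2-\langle\theta,\phi(x)\rangle .$$
Note that $\|\phi(x)\|\le h$.

The chain rule gives $\|D^j\langle\theta,\phi\rangle\|\le C_j\|\theta\|h^{1-j}$, with $C_j$ independent of $d$; see also [20, Lemma 4.1]. Let $\|\theta\|=ah^{\beta-1}$. The bounds for $j=2,\ell,\ell+1$ show that the Hessian of $\langle\theta,\phi\rangle$ and the Hölder seminorm of its $\ell$-th derivative are at most $Ca$.

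Hence, for a small enough constant $a\le\sigma/6$, the function $f_\theta$ belongs to $\mathcal F$. Its minimizer is $\theta/\bar\alpha$, which has norm less than $h/2$.

**The term $2^{-B}$.** Take $h=1$ and $\theta=\pm(a,0,\dots,0)$. Fix a key $k_0$. Let $\bar z_1,\dots,\bar z_T$ be the queries that $k_0$ makes when it receives the exact values of $f_0$. These points are functions of $\omega$. So the noise $\xi_t=\langle\theta,\phi(\bar z_t)\rangle$ is oblivious, and it is bounded by $\sigma$.

On the event $\{k=k_0\}$, induction on $t$ shows that the responses are $f_0(\bar z_t)$ for both signs of $\theta$. The output is then the same function of $\omega$ in both cases. For one of the two signs, it is at distance at least $a/\bar\alpha$ from the minimizer with conditional probability at least $1/2$.

By strong convexity, this proves the last claim of the theorem. It also gives $\mathcal R^{\rm ob}(T,B)\ge c2^{-B}$.

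**The terms $\psi_T$ and $\psi_{\min(T,B)}$.** Put $n=T$ in the oblivious case, and $n=\min(T,B)$ in the adaptive case. Let $h^{2\beta-2}=\psi_n$, so that $nh^{2\beta}\le d^2$. For $\theta\in\{\pm ah^{\beta-1}/\sqrt d\}^d$, use the noise
$$\xi_t=\langle\theta,\bar\phi_t\rangle+\eta_t,\qquad \eta_t\ \text{i.i.d.}\ \mathcal N(0,\sigma^2/2).$$

In the oblivious case, take $\bar\phi_t=0$.

In the adaptive case, call a key *consistent* at time $t$ if, given $\omega$ and the observed responses, it would have made the observed queries $z_1,\dots,z_{t-1}$. Let $\bar z_t$ be the most frequent next query among the consistent keys, and take $\bar\phi_t=\phi(\bar z_t)$. Whenever $z_t\ne\bar z_t$, the number of consistent keys is at least halved. The true key always remains consistent, so this happens at most $B$ times.

In both cases, $\mathbb E\xi_t^2\le a^2+\sigma^2/2\le\sigma^2$, and
$$\sum_{t=1}^T\|\phi(z_t)-\bar\phi_t\|^2\le4nh^2 .$$

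Let $P_\theta$ be the law of $(k,\omega,y_1,\dots,y_T)$. Both $z_t$ and $\bar\phi_t$ are functions of $(k,\omega,y_1,\dots,y_{t-1})$ that do not involve $\theta$. Given these variables, $y_t$ is normal with mean $f_0(z_t)-\langle\theta,\phi(z_t)-\bar\phi_t\rangle$ and variance $\sigma^2/2$.

Let $\theta^{(i)}$ be $\theta$ with its $i$-th sign reversed. The chain rule for the Kullback–Leibler divergence gives
$$\frac1d\sum_{i=1}^d\mathrm{KL}(P_\theta,P_{\theta^{(i)}})=\frac{4a^2h^{2\beta-2}}{d^2\sigma^2}\,\mathbb E_\theta\sum_t\|\phi(z_t)-\bar\phi_t\|^2\le\frac{16a^2}{\sigma^2}\le\frac12 .$$

By the inequalities of Pinsker and Jensen, the total variation distance between $P_\theta$ and $P_{\theta^{(i)}}$ is at most $1/2$ on average over $i$ and $\theta$. Pair each $\theta$ with $\theta^{(i)}$, as in Assouad's lemma. On average over $\theta$, the expected number of indices with $\hat x_i\theta_i\le0$ is then at least $d/4$.

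Each such index contributes at least $a^2h^{2\beta-2}/(d\bar\alpha^2)$ to $\|\hat x-\theta/\bar\alpha\|^2$. By strong convexity, for some $\theta$,
$$\mathbb E_\theta\big[f_\theta(\hat x)-\min f_\theta\big]\ge\frac{\alpha a^2}{8\bar\alpha^2}\,\psi_n.\qquad∎$$
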